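\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linkcolor=black,colorlinks=true,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xor}{\oplus}
\newcommand{\matousek}{Matou\v{s}ek}
\newcommand{\gartner}{G\"artner}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Search}{\textsc{Search}}
\DeclareMathOperator{\sink}{sink}
\DeclareMathOperator{\sign}{sign}

\title{Sink-Finding in Arbitrary Extensions of\\ Cyclic-P-Matroids of Small Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weber and \gartner{} identified the Unique Sink Orientations (USOs) of \emph{simple} extensions of cyclic-P-matroids with the realizable \matousek{}-type USOs, and asked what can be said about the other extensions~\cite{WG}.
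We show that in every non-degenerate extension, realizable or not, the sinks of opposite facets are linked by a directed path of a \matousek{}-type USO that does not depend on the extension.
Let $n$ be the rank of the matroid and $h$ the height to which its complementary pairs are nested. We obtain a deterministic algorithm that, given the matroid, finds the sink with $2^{O(h\log^2(2n/h))}$ vertex evaluations. This is quasi-polynomial for polylogarithmic height, and subexponential for $h=o(n)$, which holds for almost all cyclic-P-matroids. If non-complementary bases may also be evaluated, $O(n^22^h)$ pivots suffice.
In contrast, Random Facet, which is quadratic on simple extensions, takes $2^{\Omega(n)}$ expected steps on a realizable extension with $h=1$.
\end{abstract}

\newpage
\section{Introduction}

A non-degenerate \emph{P-matrix linear complementarity problem (P-LCP)} orients the $n$-cube so that each face has a single sink, and the sink of the whole cube is its solution~\cite{SW78}. Orientations with this property are the \emph{Unique Sink Orientations (USOs)}, and those coming from a P-LCP are called \emph{realizable}. The sink of any USO can be found deterministically with $O(1.61^n)$ vertex evaluations~\cite{SW01}. For acyclic USOs there are subexponential randomized algorithms~\cite{G02,HZ}, and a lower bound of $n^{\Omega(\log n)}$ was obtained recently~\cite{superpoly}. It is therefore natural to ask which additional structure makes sink-finding easier.

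Oriented matroids are one source of such structure. A \emph{P-matroid} records the sign information of a P-matrix, and an \emph{extension} adds that of a right-hand side~\cite{Todd}. Fukuda, Klaus, and Miyata introduced the \emph{cyclic-P-matroids}, which come from points on the moment curve (see~\cite{Klaus}). Weber and \gartner{}~\cite{WG} studied their \emph{simple} extensions, where the right-hand side lies on the curve as well. These give exactly the realizable USOs of the type used in \matousek{}'s lower bound~\cite{Mat}. Such USOs are easy: \emph{Random Facet} needs $O(n^2)$ expected steps~\cite{G02}, and an algorithm of Weber and Widmer needs $O(\log^2 n)$ vertex evaluations~\cite{WW}.

Simple extensions are, however, very special right-hand sides. The uniform extensions form a higher Bruhat order~\cite{Ziegler}, and Weber and \gartner{} asked whether their USOs can be understood without enumerating it. A closely related family of USOs, defined from signotopes, was recently studied by Roch~\cite{Roch}.

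In this paper we treat all non-degenerate extensions. Their USOs need not be of \matousek{} type, but we show that \matousek{}-type USOs control how the sink moves from a facet to the opposite facet (Theorem~\ref{thm:path}). The relevant parameter is the \emph{height} $h$ of the branching that Weber and \gartner{} associate with the matroid. A classical pivoting method then needs only $O(n^22^h)$ pivots (Theorem~\ref{thm:pivots}). This method uses ratio tests, which the USO does not provide. Our main result works with the USO alone: if the cyclic-P-matroid is known, the sink can be found deterministically with $2^{O(h\log^2(2n/h))}$ vertex evaluations (Theorem~\ref{thm:main}). For constant height, this is $n^{O(\log n)}$. For height linear in $n$, both bounds remain exponential.

Random Facet does not profit from this structure. It takes exponential time on a realizable extension of a cyclic-P-matroid of height one (Theorem~\ref{thm:rf}). For comparison, \matousek{}'s bound is $\exp(\Omega(\sqrt n))$ and uses non-realizable instances~\cite{G02,Mat}, and the bound of Friedmann, Hansen, and Zwick for linear programs with $m$ inequalities is $2^{\tilde\Omega(m^{1/3})}$~\cite{FHZ}. So the good behaviour of Random Facet on simple extensions follows neither from realizability nor from the matroid.

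\section{Preliminaries}
All logarithms are to base $2$.

\subsection{Unique Sink Orientations}

\paragraph{Faces and sinks.} The vertices of the cube are the vectors $v\in\{0,1\}^n$, and $v\xor i$ is the neighbour of $v$ in dimension $i$. The \emph{outmap} $o(v)\subseteq[n]$ lists the dimensions of the edges leaving $v$, and a \emph{vertex evaluation} returns $o(v)$. A \emph{face} $\Phi$ is obtained by \emph{fixing} the values of some dimensions. The other dimensions are \emph{free}. In a USO, each face $\Phi$ has a unique sink, written $\sink(\Phi)$.

A free dimension $i$ splits $\Phi$ into two \emph{$i$-facets}. We write $\sink_i(\Phi)$ for the sink of the $i$-facet that does \emph{not} contain $\sink(\Phi)$. Within $\Phi$, its only outgoing edge is the one in dimension $i$.

\paragraph{Inherited orientations.} Split the dimensions of a USO into two sets $L$ and $R$. For $y\in\{0,1\}^L$, let $s(y)$ be the sink of the face in which $L$ is fixed to $y$. Then $y\mapsto o(s(y))\cap L$ is a USO, the \emph{inherited USO} on $L$~\cite{SW01}. The sink of one of its faces is the restriction to $L$ of the sink of the corresponding original face, in which $R$ is free.

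\paragraph{\matousek{}-type USOs.} Take a directed graph on the dimensions that has all loops and no other cycles. An orientation is of \emph{\matousek{} type} with this \emph{influence graph} if, for all $v$ and $l$, the sets $o(v)$ and $o(v\xor l)$ differ exactly in the out-neighbours of $l$.

\paragraph{Random Facet.} A call $(\Phi,v)$ with $v\in\Phi$ returns $\sink(\Phi)$~\cite{G02}. If $\Phi=\{v\}$, it returns $v$. Otherwise it picks a free dimension $j$ uniformly at random. Its \emph{first call} starts from $v$ and finds the sink $s$ of the $j$-facet containing $v$. If $j\notin o(s)$, it returns $s$. If $j\in o(s)$, it makes a \emph{step} to $s\xor j$, and a \emph{second call} from there finds the sink of the other $j$-facet.

\subsection{Cyclic-P-Matroids}

We refer to~\cite{OM} for oriented matroids. The ground set is $[2n]$, and \emph{pair}~$i$ consists of the complementary elements $i$ and $i+n$.

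\paragraph{Circuits.} Let $\prec$ be a linear order on $[2n]$ and let $f:[2n]\to\{\pm1\}$. These data define a reoriented alternating matroid $\M$ of rank $n$. Each set $S$ of $n+1$ elements supports two opposite circuits $\pm C$, and for distinct $e,e'\in S$,
\begin{equation}\label{eq:circuit}
C_e\,C_{e'}=-f(e)f(e')\,(-1)^{|S\cap(e,e')|}.
\end{equation}
Here $(e,e')$ is the set of elements strictly between $e$ and $e'$, whichever of the two comes first.

Pair $l$ \emph{encloses} pair $j$ if both elements of pair $j$ lie in $(l,l+n)$. Let $\nu(l)$ be the number of pairs enclosed by $l$. By~\cite[Theorem~3.1]{WG}, $\M$ is a P-matroid if and only if the pairs are matched like balanced parentheses and
\begin{equation}\label{eq:signs}
f(l)f(l+n)=-(-1)^{\nu(l)}\qquad\text{for all }l\in[n].
\end{equation}
In this case $\M$ is a \emph{cyclic-P-matroid}. We always regard it as given by $\prec$ and~$f$.

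\paragraph{Height and separation.} The \emph{level} of a pair is one plus the number of pairs enclosing it. The \emph{height} $h$ of $\M$ is the largest level. Thus $h$ is the number of vertices on a longest path in the branching of~\cite[Lemma~3.2]{WG}.

A pair $l\notin\{i,j\}$ \emph{separates} $i$ and $j$ if it encloses exactly one of them. As usual, the parentheses describe a rooted plane tree with one edge per pair, and the separators of $i$ and $j$ are the edges strictly between the edges $i$ and $j$. If we list them as $l_1,\dots,l_k$, starting from $i$, then the separators of $i$ and $l_t$ are $l_1,\dots,l_{t-1}$.

\paragraph{Extensions.} Let $\hat\M$ be a rank $n$ extension of $\M$ by an element $q$. For a set $B\subseteq[2n]$ of size $n$, let $C(B,q)$ be the circuit in $B\cup\{q\}$ that is positive on $q$. A vertex $v$ corresponds to the complementary basis $B(v)=\{i+nv_i:i\in[n]\}$. The extension is \emph{non-degenerate} if every $C(B(v),q)$ has support $B(v)\cup\{q\}$. It then induces a USO, in which $i\in o(v)$ if and only if the element of pair $i$ is negative in $C(B(v),q)$~\cite{Klaus}.

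A lexicographic perturbation of $q$ makes $\hat\M$ uniform and keeps all non-zero signs of the circuits $C(B,q)$~\cite[Section~7.2]{OM}. It does not change the USO of a non-degenerate extension. In Sections~\ref{sec:structure} and~\ref{sec:algorithm}, we may therefore assume that $\hat\M$ is uniform.

\section{\matousek{} USOs Govern All Extensions}\label{sec:structure}

We first attach a \matousek{}-type USO to each pair of $\M$. We then show that pivoting in any extension follows its edges.

\subsection{The USO of a Pair}

For a pair $i$ and a vertex $v$, let $S_i(v)=B(v)\cup\{i,i+n\}$. Exactly $\nu(i)$ of its elements lie between $i$ and $i+n$. By \eqref{eq:circuit} and \eqref{eq:signs}, it thus supports a circuit $C_i(v)$ that is positive on both $i$ and $i+n$. For $j\ne i$, let $\delta_{ij}(v)\in\{\pm1\}$ be the sign of the element of pair $j$ in $C_i(v)$.

The next computation parallels the one for simple extensions in~\cite[Lemma~4.2]{WG}.

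\begin{lemma}\label{lem:delta}
We have $\delta_{ij}(v\xor l)\ne\delta_{ij}(v)$ if and only if $l=j$ or $l$ separates $i$ and~$j$.
\end{lemma}
\begin{proof}
Let $S=S_i(v)$, and let $e$ be its element of pair $j$. By \eqref{eq:circuit},
\[
\delta_{ij}(v)=-f(i)f(e)(-1)^{|S\cap(i,e)|}.
\]
If $l=i$, the set $S$ does not change. If $l\notin\{i,j\}$, the exponent changes parity exactly if $(i,e)$ contains precisely one element of pair $l$. This means that $l$ separates $i$ and $j$.

If $l=j$, then $e$ is replaced by its complement $\bar e$. With $T=S\setminus\{e\}$, we get
\[
\delta_{ij}(v)\,\delta_{ij}(v\xor j)=f(e)f(\bar e)(-1)^{|T\cap(i,e)|+|T\cap(i,\bar e)|}.
\]
If $j$ does not enclose $i$, the exponent has the parity of $|T\cap(e,\bar e)|=\nu(j)$. If $j$ encloses $i$, then $|T\cap(e,\bar e)|=\nu(j)+1$, and the exponent counts all of these elements except $i$. In both cases the product is $-1$ by \eqref{eq:signs}.
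\end{proof}

Hence
\[
m_i(v):=\{j\ne i:\delta_{ij}(v)=-1\}
\]
does not depend on $v_i$, and is a \matousek{}-type USO on the dimensions $[n]\setminus\{i\}$. It is determined by $\M$ alone. We regard it as an orientation of either $i$-facet.

\begin{lemma}\label{lem:length}
Consider a directed walk in $m_i$ that only uses dimensions from a set $J$. If exactly $k$ separators of $i$ and $j$ belong to $J$, the walk uses dimension $j$ at most $2^k$ times.
\end{lemma}
\begin{proof}
We use induction on $k$. A step in dimension $j$ turns $\delta_{ij}$ from $-1$ to $+1$. By Lemma~\ref{lem:delta}, between two such steps there is a step in a separator of $i$ and~$j$. By induction, the $t$-th separator in $J$, counted from $i$, is used at most $2^{t-1}$ times. So $j$ is used at most $1+\sum_{t=1}^k2^{t-1}=2^k$ times.
\end{proof}

\subsection{Moving the Sink}

Although $\hat\M$ need not be realizable, a single pivot takes place in a realizable minor. The restriction of $\hat\M$ to $S_i(v)\cup\{q\}$ is uniform of corank two, and is thus realizable. Fix a realization. Its linear dependencies with coefficient $1$ on $q$ form a line $\Lambda_i(v)\subseteq\mathbb{R}^{S_i(v)}$. Since every non-zero dependency has at least $n+1$ non-zero coefficients, we get the following.

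\begin{observation}\label{obs:line}
The line $\Lambda_i(v)$ has a direction vector with sign vector $C_i(v)$. At each of its points, at most one coordinate vanishes. Each coordinate $e$ vanishes at exactly one point, and the signs at this point are those of $C(S_i(v)\setminus\{e\},q)$.
\end{observation}

We now follow these lines as in the principal pivoting method of Cottle and Dantzig~\cite{CD}; see Todd~\cite{Todd} for complementary pivoting in oriented matroids.

\begin{theorem}\label{thm:path}
Consider the USO of a non-degenerate extension of a cyclic-P-matroid. Let $\Phi$ be a face and $i$ a free dimension of $\Phi$. Then $m_i$ contains a directed path from $\sink_i(\Phi)$ to $\sink(\Phi)\xor i$ that stays within $\Phi$.
\end{theorem}
\begin{proof}
Let $J$ be the set of free dimensions of $\Phi$ other than $i$. Let $a$ be the element of pair $i$ in $B(\sink_i(\Phi))$, and let $b$ be its complement. We maintain a vertex $v$ in the $i$-facet of $\Phi$ that contains $\sink_i(\Phi)$, and a point $x\in\Lambda_i(v)$, such that
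\begin{itemize}
\item[(i)] $x_a<0$ and $x_b\ge0$,
\item[(ii)] $x_e\ge0$ for all $e\in S_i(v)$ whose pair is in $J$, and
\item[(iii)] exactly one coordinate of $x$ is zero, and $C_i(v)$ is positive there.
\end{itemize}
Initially, $v=\sink_i(\Phi)$ and $x$ is the point with $x_b=0$. Its signs are those of $C(B(v),q)$, so (i)--(iii) hold.

Move $x$ along the line in the direction with signs $C_i(v)$. Both $x_a$ and $x_b$ increase. Stop as soon as $x_a$ or a decreasing coordinate of a pair in $J$ reaches zero. This happens after a finite distance by (i), and the distance is positive by (iii). We call this move a \emph{pivot}. Afterwards, $x_b>0$.

Suppose that the element $e$ of a pair $j\in J$ has reached zero. It was decreasing, so $j\in m_i(v)$. The signs of $x$ are now those of $C(S_i(v)\setminus\{e\},q)$. We have $S_i(v)\setminus\{e\}=S_i(v\xor j)\setminus\{\bar e\}$, where $\bar e$ is the complement of $e$. Hence the same signs occur at the point of $\Lambda_i(v\xor j)$ where $\bar e$ vanishes. Replace $v$ by $v\xor j$ and $x$ by this point. Conditions (i) and (ii) still hold, and (iii) holds because $\delta_{ij}(v\xor j)=+1$.

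The vertex $v$ follows directed edges of $m_i$, so by Lemma~\ref{lem:length} this case occurs only finitely often. Eventually $x_a$ reaches zero. The signs of $x$ are then those of $C(B(v\xor i),q)$, and they are positive on all pairs in $J\cup\{i\}$. Thus $v\xor i=\sink(\Phi)$.
\end{proof}

A pivot can be carried out with $O(n)$ evaluations of fundamental circuits. Take any candidate $e$ for the coordinate that vanishes first, and evaluate $C(S_i(v)\setminus\{e\},q)$. If another candidate has changed its sign there, it vanishes earlier than $e$, and we repeat with that candidate. Combining Lemma~\ref{lem:length} with Theorem~\ref{thm:path} gives a first algorithm.

\begin{theorem}\label{thm:pivots}
Given a cyclic-P-matroid of rank $n$ and height $h$, and access to all fundamental circuits of a uniform extension, the sink can be found with at most $n+\binom n2 2^{h-1}$ pivots.
\end{theorem}
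\begin{proof}
Start with a face consisting of one vertex. Free the dimensions one at a time, in order of non-increasing level, and maintain the sink of the current face. When $i$ is freed, the old sink is either the new sink or the vertex $\sink_i(\Phi)$ of the new face $\Phi$. In the second case, we pivot as above.

No pair enclosing $i$ is free yet. All free separators of $i$ and $j$ therefore enclose $j$, and there are at most $h-1$ of them. By Lemma~\ref{lem:length}, freeing the $k$-th dimension takes at most $1+(k-1)2^{h-1}$ pivots.
\end{proof}

\begin{remark}
Two pairs have at most $2h-2$ separators. So freeing the dimensions in an arbitrary order takes at most $n+\binom n24^{h-1}$ pivots, and this needs no knowledge of $\prec$ and $f$. In particular, P-LCPs whose matrix realizes a cyclic-P-matroid of height $O(\log n)$ can be solved in strongly polynomial time for every right-hand side. For $h=1$, the mechanism is that of the $n$-step vectors of Pang and Chandrasekaran~\cite{PC}.
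\end{remark}

\section{Finding the Sink with Vertex Evaluations}\label{sec:algorithm}

Vertex evaluations only reveal the circuits of complementary bases, so they do not let us carry out pivots. We will use only what Theorem~\ref{thm:path} says about the two ends of the path.

\subsection{Monotone USOs}

\begin{definition}\label{def:monotone}
A USO with dimensions $[m]$ is \emph{monotone} with respect to $a,b\in\{0,1\}^m$ if, for every face $\Phi$ and all free dimensions $i<j$ of $\Phi$,
\[
\sink_i(\Phi)_j=a_i\xor b_j\quad\Longrightarrow\quad\sink(\Phi)_j=a_i\xor b_j.
\]
\end{definition}

In words, correcting dimension $i$ can push a later dimension $j$ only towards the value $a_i\xor b_j$. If all $a_i$ agree, a dimension that has reached this value can be fixed for good, much as in the algorithms for K-matrices~\cite{Cha,FFGL}. In general, the two kinds of dimensions undo each other's progress. We therefore branch only on dimensions of one kind, and leave the others to subproblems that are smaller by a constant factor.

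\paragraph{The algorithm.} The procedure $\Solve(\Phi)$ returns $\sink(\Phi)$ together with its outmap. Let $d$ be the dimension of $\Phi$. If $d\le2$, it evaluates all vertices of $\Phi$. Otherwise, let $t=\lfloor d/3\rfloor$, and let $Y$ consist of the last $t$ free dimensions. There are at least $2t$ other free dimensions, so we can choose a set $X$ of $t$ of them on which $a$ has a constant value $a^*$. For $j\in Y$, we call the value $a^*\xor b_j$ \emph{high} and the other value \emph{low}. We return $\Search(\Phi)$, where $\Search(\Psi)$ works as follows for these sets $X$ and $Y$.
\begin{enumerate}
\item Let $\Psi_0$ be obtained from $\Psi$ by fixing all free dimensions in $Y$ to low. Compute $\Solve(\Psi_0)$. If the result is the sink of $\Psi$, return it.
\item If no dimension of $X$ is free in $\Psi$, return $\Solve(\Psi)$.
\item Choose a free dimension $i\in X$. Let $s$ be the result of $\Search$ on the facet $v_i=0$ of $\Psi$. If $i\notin o(s)$, return $s$.
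\item Let $\Psi'$ be obtained from $\Psi$ by fixing $i$ to $1$, and fixing to high all free dimensions in $Y$ that are high in $s$. Return $\Search(\Psi')$.
\end{enumerate}
Each call of $\Solve$ made here has all of $X$ or all of $Y$ fixed, and thus has dimension at most $d-t$. By induction on $d$, we may assume that these calls are correct.

\begin{lemma}\label{lem:search}
$\Search(\Psi)$ returns $\sink(\Psi)$. Suppose that $x$ dimensions of $X$ are free in $\Psi$, and that $k$ dimensions of $Y$ are free in $\Psi$ and high in $\sink(\Psi)$. Then it causes at most $1+2xk$ calls of $\Search$, counting itself but not the calls made inside $\Solve$.
\end{lemma}
\begin{proof}
We use induction on $x$. If $k=0$, then $\sink(\Psi)\in\Psi_0$, and Step~1 returns it. If $x=0$, Step~1 or Step~2 returns it. In both cases there is only one call.

Let $x,k\ge1$. If Step~3 returns, its answer is correct, and there are at most $2+2(x-1)k$ calls. Otherwise $s=\sink_i(\Psi)$. Let $k'$ be the number of free dimensions in $Y$ that are high in $s$. They come after $i$, and $a_i=a^*$, so by monotonicity they are also high in $\sink(\Psi)$. Hence $\sink(\Psi)\in\Psi'$, and the answer of Step~4 is correct. The two recursive calls have the parameters $(x-1,k')$ and $(x-1,k-k')$. The number of calls is therefore at most
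\[
3+2(x-1)k'+2(x-1)(k-k')\le1+2xk.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:monotone}
The sink of a USO of dimension $m\ge1$ that is monotone with respect to given vectors $a,b$ can be found deterministically with at most $2^{2+7\log^2m}$ vertex evaluations.
\end{theorem}
\begin{proof}
We prove the bound for $\Solve$ on faces of dimension $d\geq 1$ by induction. It is clear for $d\le2$. For $d\ge3$, Lemma~\ref{lem:search} gives at most $1+2t^2$ calls of $\Search$, each of which calls $\Solve$ at most twice. These are at most $2+4t^2\le d^2$ calls, on faces of dimension at most $d-t\le 4d/5$.

Put $\lambda=\log d>1$ and $\gamma=\log(5/4)\in(0.32,0.33)$. The logarithm of the number of evaluations is at most
\[
2\lambda+2+7(\lambda-\gamma)^2=2+7\lambda^2-(14\gamma-2)\lambda+7\gamma^2\le2+7\lambda^2.\qedhere
\]
\end{proof}

\subsection{One Level at a Time}

We return to the USO of a non-degenerate extension of a cyclic-P-matroid $\M$. Let $L_\ell$ be the set of pairs of level $\ell$. None of them encloses another, so $\prec$ orders them from left to right.

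\begin{lemma}\label{lem:level}
Fix all dimensions of level less than $\ell$ to arbitrary values $w$. The USO that the resulting face inherits on $L_\ell$, ordered from left to right, is monotone. The vectors $a$ and $b$ can be computed from $\prec$, $f$, and $w$.
\end{lemma}
\begin{proof}
Let $v$ be a vertex of this face, and let $i,j\in L_\ell$ with $i$ to the left of $j$. Let $r_i$ be the right element of pair $i$, and let $e$ be the element of pair $j$ in $B(v)$. The interval $(r_i,e)$ contains no element of pair $i$, so $S_i(v)$ and $B(v)$ agree on it. By \eqref{eq:circuit}, we get $\delta_{ij}(v)=\alpha_i\beta_j$, where
\[
\alpha_i=f(r_i)\,(-1)^{|\{x\in B(v):\,x\preceq r_i\}|},\qquad
\beta_j=-f(e)\,(-1)^{|\{x\in B(v):\,x\prec e\}|}.
\]
The sign $\alpha_i$ depends on $v$ only through the pairs enclosing $i$, and these are fixed by $w$. Write $\alpha_i=(-1)^{a_i}$. Likewise, $\beta_j$ depends only on $w$ and $v_j$, and by Lemma~\ref{lem:delta} it changes with $v_j$. Write $\beta_j=(-1)^{b_j+v_j}$. (For the leftmost pair, $b_j$ is irrelevant.) Throughout the face we then have
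\[
\delta_{ij}(v)=+1\quad\Longleftrightarrow\quad v_j=a_i\xor b_j.
\]
So a directed path of $m_i$ within the face never changes $v_j$ away from $a_i\xor b_j$.

Now take a face of the inherited USO in which $i$ and $j$ are free. Let $\Phi$ be the corresponding original face, in which all levels greater than $\ell$ are free. The two vertices in Definition~\ref{def:monotone} are the restrictions of $\sink_i(\Phi)$ and $\sink(\Phi)$ to $L_\ell$. The path from Theorem~\ref{thm:path} gives the required implication.
\end{proof}

Applying Theorem~\ref{thm:monotone} on every level, we arrive at our main result.

\begin{theorem}\label{thm:main}
Given a cyclic-P-matroid of rank $n$ and height $h$, the sink of the USO of any non-degenerate extension can be found deterministically with at most
\[
2^{7h\log^2(4n/h)}
\]
vertex evaluations. The extension need not be realizable, and is accessed only through vertex evaluations.
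\end{theorem}
\begin{proof}
For $\ell=h+1,\dots,1$, we describe how to find the sink, with its outmap, of a face in which exactly the levels less than $\ell$ are fixed. For $\ell=h+1$, this is one vertex evaluation. For $\ell\le h$, we run $\Solve$ on the inherited USO on $L_\ell$, which is possible by Lemma~\ref{lem:level}. Each evaluation of this USO is answered by the procedure for $\ell+1$.

Let $n_\ell=|L_\ell|\ge1$. By Theorem~\ref{thm:monotone}, the logarithm of the total number of evaluations is at most
\[
\sum_{\ell=1}^h\bigl(2+7\log^2n_\ell\bigr)\le7\sum_{\ell=1}^h\log^2(4n_\ell)\le7h\log^2(4n/h).
\]
The last step uses that $\log^2(4x)$ is concave for $x\ge1$.
\end{proof}

The running time obeys the same bound up to a polynomial factor. The bound is $n^{O(\log n)}$ for constant $h$, and $2^{o(n)}$ whenever $h=o(n)$.

\begin{remark}
Choose $(\prec,f)$ uniformly among all choices that define a cyclic-P-matroid of rank $n$. Every pattern of parentheses occurs equally often, so the tree is a uniformly random plane tree with $n$ edges. Its expected height is $O(\sqrt n)$~\cite{BKR}. By Markov's inequality, $h\le\sqrt n\log n$ with probability $1-o(1)$. For almost all cyclic-P-matroids in this sense, $2^{O(\sqrt n\log^3n)}$ vertex evaluations thus suffice for every non-degenerate extension.
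\end{remark}

\section{Random Facet Is Exponential at Height One}

Our hard instance is a cyclic chain of equations, like the examples of Stickney and Watson~\cite{SW78} and Morris~\cite{Morris}. It consists of three large groups of dimensions. Replacing one dimension by many, to withstand the random choices, is an idea also used in~\cite{FHZ}. Here, changing one dimension can reverse the preferred value of all dimensions in the next group.

\subsection{A Ring of Counters}

Let $n=12r$, and split $[n]$ into three consecutive \emph{groups} $G_1,G_2,G_3$ of size $4r$. In each group, $3r$ dimensions get the \emph{charge} $\omega_j=+1$, and $r$ dimensions get the charge $\omega_j=-1$. Indices of dimensions are taken modulo $n$, and indices of groups modulo $3$.

The elements $j$ and $j+n$ correspond to variables $w_j$ and $z_j$. We abbreviate $x_j=w_j-z_j$ and $y_j=w_j-8^{\omega_j}z_j$, and consider the $n$ equations
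\begin{equation}\label{eq:ring}
x_{j+1}-\mu_jy_j=q_j,\qquad
(\mu_j,q_j)=\begin{cases}(-\tfrac12,1)&\text{if $j$ is last in its group,}\\(1,0)&\text{otherwise.}\end{cases}
\end{equation}

At a vertex $v$, we set $z_j=0$ if $v_j=0$, and $w_j=0$ if $v_j=1$. Then $y_j=8^{\omega_jv_j}x_j$. Define the \emph{counters} $k_g(v)=\sum_{j\in G_g}\omega_jv_j$, and let $c_g=8^{k_g(v)}/2$. Let $\xi_g$ be the first of the values $x_j$ in $G_g$. All other $x_j$ in $G_g$ are positive multiples of $\xi_g$, and \eqref{eq:ring} reduces to $\xi_{g+1}=1-c_g\xi_g$. This system has the unique solution
\begin{equation}\label{eq:xi}
\xi_g=\frac{1-c_{g-1}(1-c_{g-2})}{1+c_1c_2c_3}.
\end{equation}
The numerator is never zero. Otherwise both $c_{g-2}$ and $1-c_{g-2}$ would be powers of two, so that $c_{g-2}=1/2$ and $c_{g-1}=2$. But $2$ is not of the form $8^k/2$.

The basic variable of pair $j$ is $x_j$ if $v_j=0$, and $-x_j$ if $v_j=1$. For $j\in G_g$, the outmap is therefore given by
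\begin{equation}\label{eq:outmap}
j\in o(v)\quad\Longleftrightarrow\quad(-1)^{v_j}\xi_g<0.
\end{equation}

\begin{lemma}\label{lem:realize}
The orientation \eqref{eq:outmap} is the USO of a realizable non-degenerate extension of a cyclic-P-matroid of height one.
\end{lemma}
\begin{proof}
Let $A$ be the $n\times2n$ coefficient matrix of \eqref{eq:ring}. We have just seen that its complementary submatrices are non-singular. Let $u_1,\dots,u_n$ be the unit vectors, and $u_0=u_n$. The column of $w_j$ is $u_{j-1}-\mu_ju_j$, and the column of $z_j$ is $-(u_{j-1}-8^{\omega_j}\mu_ju_j)$.

Put $\eta_0=1$, $\eta_j=-\eta_{j-1}\sign\mu_j$, and $p_j=\eta_ju_j$. Multiply the column of $w_j$ by $f(j):=\eta_{j-1}$, and the column of $z_j$ by $f(j+n):=-\eta_{j-1}$. They become
\begin{equation}\label{eq:columns}
p_{j-1}+|\mu_j|\,p_j\qquad\text{and}\qquad p_{j-1}+8^{\omega_j}|\mu_j|\,p_j.
\end{equation}

Exactly three of the $\mu_j$ are negative, so $p_n=(-1)^{n-1}p_0$. Hence the two maximal minors of $(p_0,\dots,p_n)$ that omit $p_0$ or $p_n$ are equal, and all others vanish. After negating an equation if necessary, all maximal minors are non-negative. By multilinearity, this stays true when a non-negative combination of two neighbouring columns is inserted between them. In this way we insert the two vectors \eqref{eq:columns} between $p_{j-1}$ and $p_j$, in order of increasing coefficient of $p_j$. We then delete $p_0,\dots,p_n$. The resulting matrix $A'$ has rank $n$ and non-negative maximal minors. It is $A$ with columns reordered and signed by $f$, and the two columns of each pair are adjacent.

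For $0<\varepsilon<1$, the $2n\times2n$ matrix $K_\varepsilon=(\varepsilon^{(k-l)^2})_{k,l}$ is totally positive~\cite{Karlin}, and it tends to the identity as $\varepsilon\to0$. By the Cauchy--Binet formula, all maximal minors of $A'K_\varepsilon$ are positive, so this matrix realizes the alternating matroid. Undoing the reordering and the signs gives a matrix $A_\varepsilon$ that tends to $A$. Its pairs are adjacent and satisfy $f(j)f(j+n)=-1$, which is \eqref{eq:signs}. Thus $A_\varepsilon$ realizes a cyclic-P-matroid of height one.

Extend it by the column $-(q_1,\dots,q_n)^T$. No basic variable of \eqref{eq:ring} vanishes at any vertex. For small $\varepsilon$, the extension is therefore non-degenerate and induces \eqref{eq:outmap}.
\end{proof}

The analysis needs only the following consequences of \eqref{eq:xi} and \eqref{eq:outmap}.

\begin{observation}\label{obs:ring}\leavevmode
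\begin{itemize}
\item[(a)] In the sink of any face, all free dimensions of a group have the same value.
\item[(b)] If all three counters of a vertex are at most $0$, then $\xi_1,\xi_2,\xi_3>0$.
\item[(c)] If $k_g=1$ and the other two counters are at most $0$, then $\xi_{g+1}<0$.
\end{itemize}
\end{observation}

For (c), note that $c_g=4$ and $c_{g-1}\le1/2$.

\subsection{The Recursion Tree}

We start Random Facet at $(1,\dots,1)$ and consider calls $(\Phi,v)$ with at most $r/10$ fixed dimensions. In each group, at least $2.9r$ dimensions of charge $+1$ are then free, as well as between $0.9r$ and $r$ dimensions of charge $-1$.

Let $\Phi^0$ be the vertex of $\Phi$ in which all free dimensions are $0$. Write $K_g=k_g(\Phi^0)$ and $K=K_1+K_2+K_3$. A group is \emph{full} if all its free dimensions are $1$ in $v$, and \emph{empty} if they are all $0$. Suppose that every group is full or empty. We then say that the call is
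\begin{itemize}
\item of \emph{type I}, if $K_1,K_2,K_3\le0$ and some group is full;
\item of \emph{type II}, if $K_g=1$ for a full group $G_g$, and the other two counters of $\Phi^0$ are at most $0$.
\end{itemize}
Let $\kappa=1/14$. A call of type I has \emph{weight} $(1+\kappa)^K$, a call of type II has weight $\kappa(1+\kappa)^{K-1}$, and all other calls have weight $0$. No weight exceeds~$1$.

\begin{lemma}\label{lem:growth}
Consider a call of weight $W$ with fewer than $\lfloor r/10\rfloor$ fixed dimensions. The expected total weight of its one or two direct recursive calls is at least $1.01\,W$.
\end{lemma}
\begin{proof}
Let $j$ be the chosen dimension. We may assume $W>0$.

Suppose that the call is of type II, with $K_g=1$. With probability at least $0.9/12$, we have $j\in G_g$ and $\omega_j=-1$. The first call then fixes $j$ to $1$, which lowers $K_g$ to $0$. So it is of type I and has weight $14W$. The expected weight is at least $1.05\,W$.

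Now suppose that the call is of type I. By Observation~\ref{obs:ring}(b), we have $\sink(\Phi)=\Phi^0$. Let $G_g$ be the group of $j$. There are four cases.
\begin{itemize}
\item $G_g$ is empty. The first call is of type I and has weight $W$.
\item $G_g$ is full and $\omega_j=-1$. The first call is of type I and has weight $W/(1+\kappa)\ge(1-\kappa)W$.
\item $G_g$ is full, $\omega_j=+1$, and $K_g<0$. The first call is of type I and has weight $(1+\kappa)W$.
\item $G_g$ is full, $\omega_j=+1$, and $K_g=0$. The first call is of type II and has weight $\kappa W$. Its facet does not contain $\Phi^0$, so there is a second call, which starts at $\sink_j(\Phi)\xor j$. By Observation~\ref{obs:ring}(a), every group is full or empty in this vertex. If all were empty, Observation~\ref{obs:ring}(c) would apply to $\sink_j(\Phi)$, and the free dimensions of $G_{g+1}$ would be outgoing there. So some group is full. The second call fixes $j$ to $0$, which leaves $K_1,K_2,K_3$ unchanged. It is therefore of type I and has weight $W$.
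\end{itemize}
In a full group, a dimension of charge $+1$ thus gains at least $\kappa W$, and a dimension of charge $-1$ loses at most $\kappa W$. In each group, the first kind outnumbers the second by at least $1.9r$. At least one group is full, so the expected gain is at least $\frac{1.9r}{12r}\,\kappa W>0.01\,W$.
\end{proof}

\begin{theorem}\label{thm:rf}
For every $n$ divisible by $12$, there is a realizable non-degenerate extension of a cyclic-P-matroid of rank $n$ and height one on whose USO Random Facet, started at $(1,\dots,1)$, takes at least $1.01^{\lfloor n/120\rfloor}-1$ steps in expectation.
\end{theorem}
\begin{proof}
Take the extension from Lemma~\ref{lem:realize}. The initial call is of type I and has weight $1$. By Lemma~\ref{lem:growth}, the calls with exactly $D=\lfloor r/10\rfloor$ fixed dimensions have expected total weight at least $1.01^D$. Their expected number is at least as large. The recursion tree branches once per step, so the number of calls at any one depth exceeds the number of steps by at most one.
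\end{proof}

On the same instances, Theorem~\ref{thm:pivots} needs $O(n^2)$ pivots and Theorem~\ref{thm:main} needs $n^{O(\log n)}$ vertex evaluations.

\section{Conclusion}

The branching that describes the simple extensions of a cyclic-P-matroid also constrains all its other extensions. For polylogarithmic height, this gives a deterministic quasi-polynomial sink-finding algorithm, although Random Facet can be exponential already at height one.

We have not obtained a subexponential algorithm for linear height. The extreme case, in which all pairs are nested, contains the P-LCPs with totally positive matrices. We also do not know whether polynomially many vertex evaluations suffice at height one, or whether the $n^{\Omega(\log n)}$ bound of~\cite{superpoly} extends to this case. The latter would show that Theorem~\ref{thm:main} is tight for $h=1$, up to the constant in the exponent.

Finally, we have not addressed the other question of~\cite{WG}, whether all USOs of P-matroid extensions satisfy the Holt--Klee condition. Theorem~\ref{thm:path} may help to decide it for cyclic-P-matroids.

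\end{document}
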